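# The admissibility of absolute discounting: a threshold in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute discounting estimates a distribution on $k$ categories from $n$ samples by removing $\delta$ from every positive count and sharing the proceeds among the unseen categories. Its KL-risk is known to have optimal order. We ask whether it is *admissible*, or whether another estimator has lower risk at every distribution. We show that (1) it is admissible, and exactly Bayes, if and only if $k$ reaches a threshold of order $n^{1+\delta}/(1-\delta)$, (2) on distributions of effective dimension at most $d\ll n^\delta$, an explicit estimator improves on it everywhere by order $1/(nd^{1/\delta})$, which is best possible up to logarithms, and (3) below the threshold, the best uniform improvement over the simplex is $\exp(-\Theta(k/n^\delta+\log n))$. Two standard ways of tuning the discount are inadmissible for every $k>n$.

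## 1 Introduction

An estimator can have the right rate and still be the wrong choice, because a competitor may do better whatever the truth is. Add-constant estimators are safe from this objection, since they are posterior means under Dirichlet priors. Absolute discounting [NEK94] was found empirically and has no such protection.

Falahatgar, Ohannessian, Orlitsky and Pichapati [FOOP17] showed that it is minimax rate-optimal in both low and high dimensions, adapts to the expected number of distinct categories, and is competitive on power laws. These guarantees hold up to constants or remainders, so they leave open whether it can be beaten outright.

The answer depends on the dimension, in the direction opposite to Stein's phenomenon. Absolute discounting is dominated when there are few categories and admissible when there are many. The change occurs at $k\asymp n^{1+\delta}$, a scale that does not appear in the risk bounds.

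Sections 2 and 3 give the framework and earlier work, and Section 4 lists the contributions. Sections 5–7 state the results. The proofs are in the appendices.

## 2 Admissible distribution learning

**Problem setting** We observe $X^n$, drawn i.i.d. from $p$ in the simplex $\Delta_k$. The sample size is fixed, not Poisson. Let $\mu_j$ be the count of category $j$, $D$ the number of distinct categories observed, and $\Phi_1$ the number observed once. Following [FOOP17], we regard $\mathbb E[D]$ as the effective dimension and set
$$\mathcal P_{k,d}:=\{p\in\Delta_k:\mathbb E_p[D]\le d\},\qquad 2\le d\le k .$$
Thus $\mathcal P_{k,k}=\Delta_k$.

*General notation:* We write $N=n+1$, and $(a)_j$ and $a^{\underline j}$ for rising and falling factorials. Positive constants $c,C$ depend only on the discount $\delta$ and may change from line to line.

**KL-risk** The risk of an estimator $q$ is $r_n(p,q):=\mathbb E\,\mathsf{KL}(p\|q(X^n))$. Since [FOOP17], Mourtada [Mou26] has given high-probability bounds that adapt to the effective dimension. Han et al. [HNSW25] have attained the optimal competitive rate of [OS15] up to logarithms.

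**Admissible** An estimator is *admissible* if no other has risk at most as large at every $p$ and smaller at some $p$. For multinomial results under quadratic losses, see [Ala79, OS79].

**Bayes** A prior $w$ has Bayes estimator $q^w_j=\mathbb E[p_j\mid X^n]$. Under KL loss, admissibility is tied to Bayes rules and their limits [BGX08, Kom11]. The difficulty for a given estimator is to decide whether a suitable prior exists.

**Uniform gain** To measure inadmissibility, we use the largest improvement over $q$ that can be guaranteed throughout a class:
$$\mathsf G(\mathcal P):=\sup_{q'}\inf_{p\in\mathcal P}\big[r_n(p,q)-r_n(p,q')\big].$$

## 3 Absolute discounting

Unless stated otherwise, $0<\delta<1$ and $q$ is the estimator of [FOOP17]:
$$q_j:=\begin{cases}\dfrac{\mu_j-\delta}{n}&\text{if }\mu_j>0,\\[2mm] \dfrac{D\delta}{n(k-D)}&\text{if }\mu_j=0.\end{cases}\tag{1}$$
For $k>n$ this is always a distribution. If $D=k$, it leaves the discounted mass unassigned. We take (1) as written and consider other conventions in Section 7.

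The estimator is related to the Pitman–Yor seating rule. After $t$ items have formed $D$ blocks, the next joins a given block of size $r$ with probability $(r-\delta)/(t+\theta)$. It starts a new block with probability $(\theta+D\delta)/(t+\theta)$. We need only $\theta\in\{0,\delta\}$. The resulting law on partitions of $[t]$ is
$$M_\theta^t(\pi)\ \propto\ \Gamma(D+\theta/\delta)\prod_{I\in\pi}\kappa_{|I|},\qquad \kappa_r:=\delta(1-\delta)_{r-1}.\tag{2}$$
It is the law of the ties in an i.i.d. sample from a random distribution on infinitely many categories, drawn from the Poisson–Dirichlet prior [Pit06, Chapter 3]. We write $M=M_0$.

The closest earlier work is the Bayesian reading of absolute discounting by Teh [Teh06] and Goldwater, Griffiths and Johnson [GGJ06]. On a finite alphabet that reading is approximate, because different blocks can receive the same label. Truncations and other finite versions of such priors [IJ01, ADP19, LPR20, NHM+20] are approximations too. We know of no earlier result that decides whether (1) is exactly Bayes or admissible.

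## 4 Contributions

- We find the dimension at which absolute discounting becomes admissible, up to absolute constants and uniformly in $\delta$. Above our upper bound for it, we give an explicit prior. [Section 5, Theorem 1]
- In small effective dimension, we give an explicit dominating estimator whose uniform gain is nearly the largest possible. [Section 6, Theorem 2]
- We determine the order of $\log(1/\mathsf G)$ jointly in the true and effective dimensions. [Section 6, Theorem 3]
- We show that renormalizing does not restore admissibility, and that two common tunings of the discount destroy it. [Section 7, Proposition 4]

We borrow three ideas. Moment matching and Chebyshev test statistics come from support-size estimation [VV11, WY19]. Relating admissibility to a reversible Markov chain goes back to Eaton [Eat92]. The spectrum of the chain that arises here was found by Petrov [Pet09].

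## 5 The admissibility threshold

Define $A_m:=m!/(1-\delta)_m$. By Gautschi's inequality,
$$\Gamma(1-\delta)\,m^\delta\le A_m\le\Gamma(1-\delta)\,(m+1)^\delta.\tag{3}$$

**Theorem 1** (Threshold). *For $n\ge2$ and $0<\delta<1$, there is an integer $k^*>n$ with the following properties.*

1. *If $k\ge k^*$, absolute discounting is the unique Bayes estimator for some prior on $\Delta_k$, and is admissible.*
2. *If $k<k^*$, then $\mathsf G(\Delta_k)>0$, so it is neither Bayes nor admissible.*

*The threshold satisfies*
$$\tfrac1{16}\,\Gamma(1-\delta)\,n^{1+\delta}\le k^*\le 9\,\Gamma(1-\delta)\,n^{1+\delta}.$$
*More precisely, for positive integers $\ell,m$ with $\ell+2m\le n+1$, and $\bar m=\lceil(n+1)/2\rceil$,*
$$\ell A_m\le k^*\le\lceil n+5\bar mA_{\bar m}\rceil.\tag{4}$$

The exponent has a simple source. A prior that yields (1) must allow the first $n/2$ draws to be all distinct. The remaining draws then prescribe $n/2$ moments of the unseen probabilities. Matching these requires about $n^\delta$ unseen categories for each observed one.

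For example, take $\delta=3/4$ and a vocabulary of $k=10^5$ words. By (3) and (4), absolute discounting is admissible for $2\le n\le250$ and inadmissible for $n\ge1000$.

## 6 Uniform gain and effective dimension

We next ask how much can be gained. Let $s$ be the least integer with $A_s\ge1+16d/(1-\delta)$, so that $s\le Cd^{1/\delta}$. Define
$$v(\mu):=\begin{cases}1+\dfrac{\mu}{s}-2\,\dfrac{A_\mu-1}{A_s-1}&\text{if }\mu\le s,\\[1mm] 0&\text{if }\mu>s,\end{cases}\qquad q'_j\ \propto\ q_j\exp\Big(-\frac{\delta(1-\delta)}{8s}\,v(\mu_j)\Big).\tag{5}$$

**Theorem 2** (Small effective dimension). *If $2s\le n+1$, then for every $p\in\mathcal P_{k,d}$,*
$$r_n(p,q')\le r_n(p,q)-\frac{\delta^2(1-\delta)^2}{64\,ns}.$$
*For $2\le d\le cn^\delta$ and every $k\ge d$,*
$$\frac{c}{n\,d^{1/\delta}}\le\mathsf G(\mathcal P_{k,d})\le\frac{C(\log d)^{1+1/\delta}}{n\,d^{1/\delta}}.$$

The scale $n^\delta$ is the effective dimension of the power law with exponent $1/\delta$, for which [FOOP17] recommends the discount $\delta$. Beyond this scale the gain falls quickly, at a speed that depends on both dimensions.

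**Theorem 3** (All dimensions). *Let*
$$L:=\min\Big\{\frac{k}{n^\delta},\ \Big(\frac{d}{n^\delta}\Big)^{1/(1-\delta)}\Big\}.$$
*If $n\ge C$ and $L\le cn$, then*
$$c\,(L+\log n)\le\log\frac1{\mathsf G(\mathcal P_{k,d})}\le C\,(L+\log n).$$

For the whole simplex with $k\asymp n^\beta$, the three theorems give:

| Range | $\mathsf G(\Delta_k)$ |
|---|---|
| $0<\beta<\delta$ | $n^{-1-\beta/\delta+o(1)}$ |
| $\delta<\beta<1+\delta$ | $\exp(-\Theta(n^{\beta-\delta}))$ |
| $\beta>1+\delta$ | exactly $0$ for large $n$ |

Thus absolute discounting is dominated on every class $\mathcal P_{k,d}$ with $d\le cn$, however large $k$ is. Yet once $d$ exceeds $n^\delta$ by a power of $n$, no competitor can guarantee even a polynomially small improvement.

## 7 Variants of absolute discounting

**Proposition 4.** *The following estimators are inadmissible on $\Delta_k$.*

(a) *For $3\le k\le n$ and $n\ge C$, any estimator that agrees with (1) whenever $D<k$.*

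(b) *For $k>n\ge4$, the estimator (1) with the data-driven discount $\min\{\max\{\Phi_1,1\}/D,\ \delta_{\max}\}$ of [FOOP17], where $\frac12<\delta_{\max}<1$.*

(c) *For $k>n\ge5$, the estimator that subtracts $\delta_1,\delta_2,\delta_3$ from counts equal to $1$, equal to $2$, and at least $3$, as in [CG99], and shares the total equally among unseen categories. Here $0<\delta_i<i$, and the $\delta_i$ are not all equal.*

Part (a) shows that low-dimensional inadmissibility does not come from the unassigned mass. Parts (b) and (c) follow from an elementary symmetry condition on predictive rules, of the kind used in [LQMT13].

## 8 Conclusion

Absolute discounting is admissible exactly when the alphabet is large enough to reproduce the Pitman–Yor partition of $n+1$ draws. This takes order $n^{1+\delta}$ categories.

We have not determined the leading constant in $k^*$ or the logarithmic factor in Theorem 2. For $k\le n$, Theorems 2 and 3 concern (1) as written, and the size of the gain after renormalization remains open.

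## References

[AAR99] G. Andrews, R. Askey, R. Roy. *Special Functions*. Cambridge University Press, 1999.

[ADP19] J. Arbel, P. De Blasi, I. Prünster. Stochastic approximations to the Pitman–Yor process. *Bayesian Analysis*, 2019.

[Ala79] K. Alam. Estimation of multinomial probabilities. *Annals of Statistics*, 1979.

[BGX08] L. Brown, E. George, X. Xu. Admissible predictive density estimation. *Annals of Statistics*, 2008.

[CG99] S. Chen, J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech & Language*, 1999.

[Eat92] M. Eaton. A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Annals of Statistics*, 1992.

[FOOP17] M. Falahatgar, M. Ohannessian, A. Orlitsky, V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. *NIPS*, 2017.

[GGJ06] S. Goldwater, T. Griffiths, M. Johnson. Interpolating between types and tokens by estimating power-law generators. *NIPS 18*, 2006.

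[HNSW25] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

[IJ01] H. Ishwaran, L. James. Gibbs sampling methods for stick-breaking priors. *JASA*, 2001.

[Kom11] F. Komaki. Bayesian predictive densities based on latent information priors. *Journal of Statistical Planning and Inference*, 2011.

[LPR20] A. Lijoi, I. Prünster, T. Rigon. The Pitman–Yor multinomial process for mixture modelling. *Biometrika*, 2020.

[LQMT13] J. Lee, F. Quintana, P. Müller, L. Trippa. Defining predictive probability functions for species sampling models. *Statistical Science*, 2013.

[Mou26] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Mathematical Statistics and Learning*, 2026.

[NEK94] H. Ney, U. Essen, R. Kneser. On structuring probabilistic dependences in stochastic language modelling. *Computer Speech & Language*, 1994.

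[NHM+20] T. Nguyen, J. Huggins, L. Masoero, L. Mackey, T. Broderick. Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

[OS79] I. Olkin, M. Sobel. Admissible and minimax estimation for the multinomial distribution and for k independent binomial distributions. *Annals of Statistics*, 1979.

[OS15] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NIPS*, 2015.

[Pet09] L. Petrov. A two-parameter family of infinite-dimensional diffusions in the Kingman simplex. *Functional Analysis and Its Applications*, 2009.

[Pit06] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[Teh06] Y. W. Teh. A hierarchical Bayesian language model based on Pitman–Yor processes. *ACL*, 2006.

[VV11] G. Valiant, P. Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

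[WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proof of Theorem 1, the threshold

Let $\Pi_t$ be the partition of $[t]$ formed by the ties in $X^t$, and $D_t$ its number of blocks. Let $P_w^t$ be its law when $p\sim w$. A prior is *symmetric* if it is invariant under relabeling the categories. Symmetrizing $w$ does not change $P_w^t$. Lemmas 6–9 are proved in Appendix D.

Define $k^*$ as the least $k$ for which some prior on $\Delta_k$ has $P_w^N=M^N$. Section A.2 shows that it is finite. It exceeds $n$ because $M^N$ gives positive probability to $N$ singletons.

If $k\ge k^*$, pad such a prior with zeros and symmetrize. Every sample then has positive probability, and the seating rule gives $q^w=q$. The Bayes risk of any other estimator $q'$ exceeds that of $q$ by $\mathbb E\,\mathsf{KL}(q\|q')>0$. This proves part 1.

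If $k<k^*$, the minimizing symmetric prior in Lemma 6 has $P_w^N\ne M^N$. Lemma 7 then gives $\mathsf G(\Delta_k)>0$, proving part 2.

### A.1 Lower bound on $k^*$

Suppose $P_w^N=M^N$, on a finite or countable alphabet. Let $\ell\ge1$, and let $g$ be a polynomial of degree at most $N-\ell$ with $g(0)=0$. Then
$$\mathbb E\Big[\sum_{j\notin\{X_1,\dots,X_\ell\}}g(p_j)\ \Big|\ \Pi_\ell\Big]=\frac{\delta D_\ell}{\ell}\,\mathbb E\frac{g(B)}{B},\qquad B\sim\mathrm{Beta}(1-\delta,\ell+\delta).\tag{6}$$
Indeed, for $g(x)=x^r$ the left side is the probability that the next $r$ draws form one new block. This equals $\delta D_\ell(1-\delta)_{r-1}/(\ell)_r$, which is the right side.

Now let $w$ be a prior on $\Delta_k$, and condition on $D_\ell=\ell$. Take $g=1-h^2$, with $h$ from Lemma 8 for $s=\ell$. Since $g\le1$,
$$k-\ell\ \ge\ \ell\Big(A_m\frac{(\ell+\delta)_m}{(\ell)_m}-1\Big)\ \ge\ \ell(A_m-1).$$
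This is the lower bound in (4). Choosing $m=\lceil n/4\rceil$ and $\ell=N-2m\ge n/4$ gives the constant $1/16$.

### A.2 Upper bound on $k^*$

Let $m=\lceil N/2\rceil$, $\Lambda=A_m-1$ and $k\ge n+5mA_m$. Let $Y,V,W$ be independent and follow the $m$-point Gauss rules of the gamma laws with shapes $1-\delta$, $1$ and $k-n$. They match the moments of those laws through order $2m-1\ge n$.

By Lemma 8, the measure $\nu(dx)=\delta x^{-1}\Pr(Y\in dx)$ has mass $\Lambda$. Its $r$th moment is $\kappa_r$ for $1\le r\le N$. Since $5A_m\ge(2\sqrt\Lambda+1)^2$, the same lemma gives
$$\sqrt W\ge\sqrt{k-n}-\sqrt m\ge2\sqrt{m\Lambda}\ge\sqrt{\Lambda V}.$$
Hence $U:=\Lambda V/W\le1$.

Given $V,W$, draw $Z_1,\dots,Z_k$ independently. Each is $0$ with probability $1-U$ and otherwise has law $\nu/\Lambda$. Put $T=\sum_jZ_j$. Reweight the joint law by $V^{-1}W^NT^N$, normalize, and let $w$ be the law of $p=Z/T$.

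A partition $\pi$ of $[N]$ with $D$ blocks has $k^{\underline D}$ labelings. Summing over them,
$$P_w^N(\pi)\ \propto\ k^{\underline D}\,\mathbb E[V^{D-1}]\,\mathbb E[W^{N-D}]\prod_{I\in\pi}\kappa_{|I|}
= k^{\underline D}\,(k-n)_{N-D}\,\Gamma(D)\prod_{I\in\pi}\kappa_{|I|}.$$
The factor $k^{\underline D}(k-n)_{N-D}=k^{\underline N}$ does not depend on $\pi$. So $P_w^N=M^N$ by (2), which proves (4). The constant $9$ follows from (3), $m\le n$ and $m+1\le n+1\le3n/2$. ∎

## B Proofs of the bounds on uniform gain

Both upper bounds use the following priors.

**Lemma 5.** *Let $\theta\in\{0,\delta\}$, $t\ge3$ and $\log t\le H\le t$. If $k\ge Ct^\delta H$ and $d\ge Ct^\delta H^{1-\delta}$, there is a prior $w$ on $\{p\in\Delta_k:\mathbb E_pD_t\le d\}$ with $\mathsf{KL}(P_w^t\|M_\theta^t)\le e^{-H}$.*

*Proof.* Put $\varepsilon=e^{-H}$ and $\tau=\theta/\delta$.

*A finite measure with nearly correct moments.* The measure with density $\frac{\delta}{\Gamma(1-\delta)}x^{-1-\delta}e^{-x}$ has $r$th moment $\kappa_r$ for all $r\ge1$. For an integer $a\ge1$, split it as $\nu_1+\nu_2$, where $\nu_1$ has $(1-x/a)_+^a$ in place of $e^{-x}$. Since $0\le e^{-x}-(1-x/a)_+^a\le x^2e^{-x}$, the mass of $\nu_2$ is at most $1$.

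The measure $x\nu_1(dx)$ is a multiple, at most $\delta$, of the law of $aB$ with $B\sim\mathrm{Beta}(1-\delta,a+1)$. Replace $B$ by its $8a$-point Gauss rule to obtain $\nu_1'$, and set $\nu=\nu_1'+\nu_2$. Lemma 8 with $s=a+1-\delta$ bounds the mass of $\nu$ by
$$\Lambda\le1+2e^8A_{8a}\le Ca^\delta.$$

The moments $\kappa_r'$ of $\nu$ equal $\kappa_r$ for $1\le r\le16a$. For larger $r$, the $r$th moments of $\nu_1$ and $\nu_1'$ both lie in $[0,\delta a^{r-1}]$. Therefore
$$\Big|\frac{\kappa_r'}{\kappa_r}-1\Big|\le\frac{a^{r-1}}{(1-\delta)(r-2)!}\le\frac{ae^{-15a}}{1-\delta}=:\eta.$$
As $H\ge\log t$, we can choose $a\le CH$ so that $\eta<1$ and $\big(\frac{1+\eta}{1-\eta}\big)^t\le1+\varepsilon/4$.

*A prior with a random number of categories.* Draw $K\ge1$ with weights
$$\omega_K=\frac{\Gamma(K+\tau)}{K!}\Big(\frac{\Lambda}{1+\Lambda}\Big)^K,$$
and draw $Z_1,\dots,Z_K$ i.i.d. from $\nu/\Lambda$. Reweight by $T^t$, where $T=\sum_iZ_i$, and set $p=Z/T$. The joint law of $(K,\Pi_t)$ is proportional to $\omega_KK^{\underline D}\Lambda^{-D}\prod_I\kappa'_{|I|}$. The negative binomial series gives
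$$\sum_K\omega_KK^{\underline D}(K+\tau)_j=\Lambda^D(1+\Lambda)^{\tau+j}\,\Gamma(D+\tau+j).$$
Taking $j=0$ and comparing with (2), the law of $\Pi_t$ is pointwise at most $(1+\varepsilon/4)M_\theta^t$. For general $j$, we get $\mathbb E[(K+\tau)_j\mid\Pi_t]=(1+\Lambda)^j(D_t+\tau)_j$.

*Truncation.* With $j=\lceil H\rceil$, Lemma 9 and Jensen's inequality give
$$\mathbb EK^j\le(Ct^\delta H)^j,\qquad \mathbb E(\mathbb E_pD_t)^j\le(Ct^\delta H^{1-\delta})^j.$$
By Markov's inequality, the event $\{K\le k,\ \mathbb E_pD_t\le d\}$ has prior probability at least $1-\varepsilon/4$. Conditioning on it gives a prior with $P_w^t\le(1+\varepsilon)M_\theta^t$ pointwise. ∎

### B.1 Proof of Theorem 2, the dominating estimator

We have $(r-\delta)A_r=rA_{r-1}$. Hence $A_r-A_{r-1}=\delta A_r/r$, which decreases in $r$. So $v$ is convex on $\{0,\dots,s\}$. Together with $v(0)=1$ and $v(s)=0$, this gives $v\le1$. The bound $v\ge-1$ is immediate from (5).

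Put $\rho=\delta(1-\delta)/2$, $\lambda=\rho/(4s)$ and $F(\mu)=(\mu-\delta)v(\mu)+\delta$, so that $F(0)=0$. The inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives
$$\log\sum_jq_je^{-\lambda v(\mu_j)}\le-\frac\lambda n\sum_jF(\mu_j)+\frac{\lambda^2}{n}\sum_j\min(\mu_j,s).$$
This also holds when $D=k$, since adding the missing term $(D\delta/n)e^{-\lambda}$ only increases the left side.

Let $r_j$ be the counts in $X^N$, and put $S=\mathbb E\sum_j\min(r_j/s,1)$. Then $S\ge1$ because $\sum_jr_j\ge s$. We obtain
$$r_n(p,q)-r_n(p,q')\ge\lambda\Xi-\frac{\lambda^2sS}{n},\qquad \Xi:=\mathbb E\sum_j\Big[\frac{F(\mu_j)}n-p_jv(\mu_j)\Big].\tag{7}$$

Given the $r_j$, the last draw is category $j$ with probability $r_j/N$. Hence $nN\,\Xi=\mathbb E\sum_{j:r_j>0}\psi(r_j)$, where
$$\begin{aligned}\psi(r)&=(N-r)F(r)+rF(r-1)-nr\,v(r-1)\\&=(N-r)\big[F(r)-rv(r-1)\big]+\delta r\big[1-v(r-1)\big].\end{aligned}$$
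For $r>s$, this is $N\delta$. For $1\le r\le s$, the second bracket is nonnegative, and the recursion for $A_r$ shows that the first equals
$$\frac{(1-\delta)r}{s}-\frac{2\delta}{A_s-1}.$$
As $s\le N/2$, both cases give $\psi(r)\ge N\big[\rho\min(r/s,1)-2\delta/(A_s-1)\big]$. Since $\mathbb ED_N\le2d$, the choice of $s$ yields
$$n\Xi\ge\rho S-\frac{4\delta d}{A_s-1}\ge\frac{\rho S}{2}.$$
By (7), the gain is at least $\rho^2S/(16ns)$. This proves the first claim and the lower bound on $\mathsf G$.

### B.2 Proof of Theorem 2, the upper bound

At a point mass the risk of $q$ is $-\log(1-\delta/n)$. Thus $\mathsf G\le C/n$ always, and we may assume that $d$ is large. Set
$$t=\lfloor c\,(d/\log d)^{1/\delta}\rfloor\le n/2,\qquad \sigma=\frac{t}{16\log t}\ge1,\qquad u=1+\frac n\sigma.$$
Lemma 5 gives a prior $w'$ on at most $d-1$ categories with $\mathsf{KL}(P_{w'}^t\|M_\delta^t)\le t^{-3}$. Draw $p'\sim w'$ and, independently, $B\sim\mathrm{Beta}(\delta,u)$. Let $w$ be the symmetrized law of $(1-B,Bp')$, padded with zeros. It is supported on $\mathcal P_{k,d}$.

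Call a draw *light* if it misses the category of mass $1-B$. Let $J$ count the light draws in $X^n$. It is beta-binomial with mean at most $\sigma$, and
$$\frac{\Pr(J=i+1)}{\Pr(J=i)}=\frac{(n-i)(i+\delta)}{(i+1)(n-i+u-1)}\le\frac{\sigma}{\sigma+1}.$$
In particular, $\Pr(J=i)\le e^{-i/(2\sigma)}$.

We bound the conditional divergence in (10). By convexity, revealing which of the first $n$ draws are light can only increase it.

Suppose $J\le n/2$. The next draw is light with probability $a=(J+\delta)/(n+u+\delta)$, while $M$ assigns this event $a'=(J+\delta)/n\le3/4$. Given a light draw, the prior follows $P_{w'}$, and $M$ follows the seating rule of $M_\delta$. Let $\mathcal K_J$ be the divergence between these two rules. The total conditional divergence is at most
$$\frac{(a-a')^2}{a'(1-a')}+a\,\mathcal K_J\ \le\ \frac{36a'}{\sigma^2}+a'\mathcal K_J.\tag{8}$$

For $J<t$, the chain rule gives $\mathbb E[\mathcal K_J\mid J]\le t^{-3}$. These values of $J$ therefore contribute at most $C/(n\sigma)$.

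For $t\le J\le n/2$, the seating probabilities give $\mathcal K_J\le\log(CJ)$, so (8) is at most $CJ^2/n$. For $J>n/2$, the whole divergence is at most $\log(Cn)\le CJ^2/n$. These two ranges contribute at most
$$\frac Cn\sum_{i\ge t}i^2e^{-i/(2\sigma)}\le\frac{C\sigma^3}{n}e^{-t/(4\sigma)}\le\frac{C}{n\sigma}.$$
Lemma 6 now gives $\mathsf G\le C/(n\sigma)$, as required. ∎

### B.3 Proof of Theorem 3

*Upper bound on $\mathsf G$.* If $L\le C\log n$, use $\mathsf G\le C/n$. Otherwise apply Lemma 5 with $\theta=0$, $t=N$ and $H=cL$, and symmetrize. Lemmas 6 and 7 give $\mathsf G\le e^{-cL}$.

*Lower bound on $\mathsf G$.* Put $H=\max\{L,\log n\}$. Then $d\le H^{1-\delta}n^\delta$ or $k\le Hn^\delta$. Let $\ell=\lfloor n/2\rfloor$, and let $m$ be an odd integer in $[aH,aH+2]$. The constant $a$ is chosen large below. The constants in the hypotheses are then chosen to make $m/\ell$ small. By Lemma 9, the event
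$$\mathcal E=\{D_\ell\ge c\,m^{1-\delta}n^\delta\}$$
has $M(\mathcal E)\ge e^{-Cm}$.

We will find a number $b\ge1$ and a function $T$ of the partition of $X_{\ell+1},\dots,X_{2\ell}$ such that
$$|T|\le n7^m,\qquad \mathbb E_pT\le b\ \text{ on }\mathcal P_{k,d},\qquad \mathbb E_M[T\mid\mathcal E]\ge2b.\tag{9}$$
This suffices. The two halves of the sample are independent given $p$, so $\mathbb 1_{\mathcal E}(T-b)$ has mean at most $0$ under every prior $w$ on the class. Its mean under $M$ is at least $bM(\mathcal E)$. Hence
$$\mathsf{TV}(P_w^N,M^N)\ge\frac{M(\mathcal E)}{4n7^m}\ge e^{-CH},$$
and Lemmas 6 and 7 finish the proof.

*Case $d\le H^{1-\delta}n^\delta$.* Let $T$ count the distinct categories in the second half, and let $b=d$. Under $M$, each of these $\ell$ draws is new with probability at least $\delta D_\ell/(2\ell)$. Thus $\mathbb E_M[T\mid\mathcal E]\ge ca^{1-\delta}d\ge2d$.

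*Case $k\le Hn^\delta$.* Let $\mathsf T_m$ be the Chebyshev polynomial, and write
$$f(y)=\frac{\mathsf T_m(\sqrt y)^2}{m^2y}=\sum_{r<m}f_ry^r.$$
Since $m$ is odd, $f(0)=1$ and $0\le f(y)\le\min\{1,1/(m^2y)\}$ on $[0,1]$. The coefficients alternate in sign, so $\sum_r|f_r|=f(-1)\le(1+\sqrt2)^{2m}\le6^m$. Define
$$g(x)=1-(1-x)^{\ell-m}f\Big(\frac{\ell x}{4m}\Big).$$
When $y=\ell x/(4m)\ge1$, the subtracted term lies between $0$ and $(6ye^{-2y})^m<1$. So $0\le g\le1$ on $[0,1]$. Also $g(0)=0$, and $g\ge\frac12$ on $[8/(\ell m),16/(\ell m)]$.

Consider a category of probability $x$ with count $\mu$ in the second half. Then $x^r(1-x)^{\ell-m}$ is the probability that it occupies $r$ specified positions and avoids $\ell-m$ others. Let $e_r(\mu)$ be the conditional probability of this event given $\mu$. It vanishes for $\mu>m$ and is always at most $(m/\ell)^r$. Using the counts $\mu_j$ of the second half, set
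$$T=\sum_j\Big[1-\sum_{r<m}f_r\Big(\frac{\ell}{4m}\Big)^re_r(\mu_j)\Big].$$
Categories with count zero contribute nothing, so $|T|\le n7^m$. Moreover $\mathbb E_pT=\sum_jg(p_j)\le k=:b$.

Now realize $M$ by the Poisson–Dirichlet prior. The density of $B$ in (6) is at least $c\,\ell^{1-\delta}x^{-\delta}$ for $x\le16/(\ell m)$. Hence $\mathbb E[g(B)/B]\ge c\,\ell m^\delta$. Since $g\ge0$, identity (6) gives $\mathbb E_M[T\mid\Pi_\ell]\ge cD_\ell m^\delta$. On $\mathcal E$ this is at least $cmn^\delta\ge cak\ge2k$, which proves (9). ∎

## C Proof of Proposition 4

In (a), an estimator with a zero entry has infinite risk at every interior $p$. Making its entries positive on samples with $D=k$ improves it there and changes nothing on the boundary. So in all three parts we may assume that the estimator $q$ is strictly positive.

Suppose $q$ is admissible. By Lemma 6, some prior $w$ has $q^w=q$ on all samples of positive probability. Positivity and exchangeability show that changing one entry of such a sample gives another. Hence all samples have positive probability, and the law $P$ of the draws satisfies $q_j(x^n)=P(x^nj)/P(x^n)$ everywhere.

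**(a)** If $x^N$ has partition $\pi$ with $D$ blocks, put $Q(x^N)=M^N(\pi)/k^{\underline D}$. Changing one entry preserves $P/Q$ whenever the other $n$ entries show fewer than $k$ categories. As $k\ge3$, these moves connect all sequences with $D<k$. So $P/Q$ is constant on them.

Let $\ell=\min\{k-2,\lfloor n/2\rfloor\}\ge k/3$, $m=\lfloor n/8\rfloor$, $z=N-\ell-2m$ and $s=z+1-2\delta\ge n/4$. Put
$$I_r=\mathbb E_w\big[p_1\cdots p_\ell\cdot p_1^{z+2m-r}p_{\ell+1}^r\big].$$
For $1\le r\le2m$ and $B\sim\mathrm{Beta}(1-\delta,s+\delta)$, formula (2) gives
$$\frac{I_r}{I_0}=\frac{\ell\delta\xi}{k-\ell}\,\mathbb E\big[B^{r-1}(1-B)^{2m-r}\big],\qquad \xi:=\frac{(s+1)_{2m-1}}{(s+\delta)_{2m}}\ge\frac1N.$$
Take $h$ from Lemma 8 and expand $h(x)^2=\sum_rc_rx^r(1-x)^{2m-r}$, where $c_0=1$. The form $\sum_rc_rp_{\ell+1}^rp_1^{2m-r}$ is nonnegative, so $\sum_rc_rI_r\ge0$. For large $n$, it follows that
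$$k-\ell\ \ge\ \ell\delta\xi\,\mathbb E\frac{(1-B)^{2m}-h(B)^2}{B}\ \ge\ \ell\xi\big[s(A_m-1)-2m\delta\big]\ \ge\ c\,k\,n^\delta.$$
This is a contradiction.

**(b)** For $y\in[k]^{n-1}$, exchangeability of $P$ gives
$$q_2(y1)\,q_3(y2)\,q_1(y3)=q_3(y1)\,q_1(y2)\,q_2(y3).$$
Let $y$ consist of $n-2$ ones and a single two. The discount is $\frac12$ on $y1$ and $y2$, and is $\delta'=\min\{\frac23,\delta_{\max}\}$ on $y3$. The identity reduces to $(n-3)(\delta'-\frac12)=0$, which is false.

**(c)** Let $y$ contain $i\in\{2,3\}$ ones, a single two, and otherwise fours. The same identity reduces to $\delta_2-\delta_1=\delta_{i+1}-\delta_i$, where $\delta_4=\delta_3$. So all three discounts are equal, a contradiction. ∎

## D Tools

**Lemma 6** (Duality). *Let $q$ be any estimator with strictly positive entries, and let $\mathcal P\subseteq\Delta_k$ be compact. Then*
$$\mathsf G(\mathcal P)=\min_{w\text{ on }\mathcal P}R(w),\qquad R(w):=\mathbb E_w\,\mathsf{KL}\big(q^w(X^n)\|q(X^n)\big).$$
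*For (1) and $\mathcal P_{k,d}$, the minimum is attained by a symmetric prior.*

*Proof.* Mixing $q'$ with weight $\epsilon$ of the uniform estimator increases its risk by at most $-\log(1-\epsilon)$. So we may restrict the supremum to strictly positive $q'$. The averaged risk difference is then continuous and affine in $w$, and continuous and concave in $q'$. The priors form a compact convex set, so Sion's minimax theorem applies. For fixed $w$, the supremum over $q'$ is $R(w)$. Finally, $R$ is convex, and for (1) it is invariant under relabeling. ∎

**Lemma 7** (Spectral gap). *For (1) and symmetric $w$,*
$$R(w)=\mathbb E_w\,\mathsf{KL}\big(P_w(\Pi_N\mid\Pi_n)\,\|\,M(\Pi_N\mid\Pi_n)\big),\tag{10}$$
*and*
$$\frac{2}{nN}\,\mathsf{TV}(P_w^N,M^N)^2\le R(w)\le\mathsf{KL}(P_w^N\|M^N).$$

*Proof.* Under $w$, sequences with the same partition are equally likely. Both $q^w$ and $q$ are uniform on the unseen categories. This gives (10), and the chain rule gives the upper bound.

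For two laws with Hellinger affinity $\alpha$, we have $\mathsf{KL}\ge1-\alpha^2\ge\mathsf{TV}^2$. Let $\phi=\sqrt{P_w^N/M^N}$. Applying the first inequality conditionally on $\Pi_n$ gives
$$R(w)\ge\mathbb E_M\mathrm{Var}_M(\phi\mid\Pi_n)=\langle\phi,(\mathrm{Id}-\mathsf Q)\phi\rangle_M.$$
Here $\mathsf Q$ removes a uniformly chosen index and reseats it. It is an average of conditional expectations, so it is self-adjoint.

We recall its spectrum (compare [Pet09, Proposition 3.1]). Let $\mathcal V_m$ consist of averages, over ordered $m$-tuples of distinct indices, of a function of the partition restricted to the tuple. These spaces increase from the constants $\mathcal V_1$ to the space $\mathcal V_N$ of all symmetric functions.

For $m\ge2$, the reseated index lies in a given tuple with probability $m/N$. Its effect on the restricted partition is then a mixture of two moves.

- With probability $(N-m)/n$, it copies a uniformly chosen index outside the tuple. After averaging over tuples, this returns the same function.
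- With probability $(m-1)/n$, it follows the seating rule among the other $m-1$ indices. This gives an element of $\mathcal V_{m-1}$.

So $\mathsf Q$ acts on $\mathcal V_m/\mathcal V_{m-1}$ as the scalar $1-m(m-1)/(nN)$. Its spectral gap is therefore $2/(nN)$. Finally, $\mathrm{Var}_M\phi=1-(\mathbb E_M\phi)^2\ge\mathsf{TV}^2$. ∎

The *$m$-point Gauss rule* of a law is the probability measure on the zeros of its $m$th orthogonal polynomial that matches its moments through order $2m-1$. For this and the classical formulas below, see [AAR99].

**Lemma 8** (Quadrature). *Let $s>0$ and $B\sim\mathrm{Beta}(1-\delta,s+\delta)$. Let $\tilde B$ follow its $m$-point Gauss rule, and let $h$ be its $m$th orthogonal polynomial, normalized by $h(0)=1$. Then*
$$\mathbb E\frac1{\tilde B}=\mathbb E\frac{1-h(B)^2}{B}=\frac s\delta\Big(A_m\frac{(s+\delta)_m}{(s)_m}-1\Big).$$
*If $Y$ follows the $m$-point rule of $\mathrm{Gamma}(1-\delta)$, then $\mathbb E[1/Y]=(A_m-1)/\delta$. Every node $x$ of the $m$-point rule of $\mathrm{Gamma}(a)$ satisfies*
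$$\sqrt a-\sqrt{m-1}\le\sqrt x\le\sqrt{a+m-1}+\sqrt{m-1}.$$

*Proof.* The polynomials $(1-h)/x$ and $(1-h^2)/x$ have degree at most $2m-1$ and equal $1/x$ at the nodes. So both have mean $\mathbb E[1/\tilde B]$. The Jacobi polynomial $h$ is ${}_2F_1(-m,m+s;1-\delta;x)$, and $\mathbb EB^{r-1}=-\frac s\delta(-\delta)_r/(s)_r$ for $r\ge1$. Therefore
$$\mathbb E\frac{1-h(B)}{B}=\frac s\delta\big[{}_3F_2(-m,m+s,-\delta;\,1-\delta,s;\,1)-1\big].$$
The Pfaff–Saalschütz identity evaluates this ${}_3F_2$ as $m!\,(s+\delta)_m/\big((1-\delta)_m(s)_m\big)$.

As $s\to\infty$, the moments of $sB$ converge to those of $\mathrm{Gamma}(1-\delta)$. The Gauss rule depends continuously on the moments, which gives the second claim.

The nodes for $\mathrm{Gamma}(a)$ are the eigenvalues of the Laguerre recurrence matrix. This matrix is $JJ^\top$, where $J$ is bidiagonal with diagonal $\sqrt a,\dots,\sqrt{a+m-1}$ and subdiagonal $\sqrt1,\dots,\sqrt{m-1}$. The triangle inequality bounds the singular values of $J$ as stated. ∎

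**Lemma 9** (Number of blocks). *Let $\tau\in\{0,1\}$ and $1\le j\le t$. Under $M_{\tau\delta}$,*
$$(c\,j^{1-\delta}t^\delta)^j\le\mathbb E(D_t+\tau)_j\le(C\,j^{1-\delta}t^\delta)^j.$$
*For $j\le ct$, we also have $M(D_t\ge c\,j^{1-\delta}t^\delta)\ge e^{-Cj}$.*

*Proof.* Applying the seating rule one step at a time gives
$$\mathbb E(D_t+\tau)_j=(1+\tau)_j\prod_{i=1}^{t-1}\Big(1+\frac{j\delta}{i+\tau\delta}\Big).$$
The prefactor is $j^je^{O(j)}$. The factors with $i<j$ have product between $1$ and $(2e)^j$. The logarithm of the remaining product is $j\delta\log(t/j)+O(j)$. This proves the first claim.

For the second, put $W=(D_t)_j$. Since $W^2\le(D_t)_{2j}$, the Paley–Zygmund inequality gives $M(W\ge\mathbb EW/2)\ge e^{-Cj}$. On that event $D_t+j\ge c\,j^{1-\delta}t^\delta$, and the term $j$ is absorbed when $j/t$ is small. ∎
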